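# The Price of MSE in Sandwiched Compression: Exact Limits of Repurposing a Video Codec with Frame-Wise Wrappers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sandwiched compression adapts a codec built for mean squared error (MSE) to another distortion measure by processing each frame before and after coding. We determine how far this can fall short of Shannon's limit, in the worst case over stationary sources, when the inner codec is ideal. At equal rate, the loss is exactly the best factor within which a variance can approximate the Bayes risk of the target measure. At equal distortion, the rate factor is exactly a condition number of that Bayes risk. One source-independent pair of wrappers attains each limit. Neither training on the source nor a fixed temporal window improves on it. The equal-rate loss is a factor of two (3 dB) for SSIM, LPIPS and absolute error, but exceeds 45 dB for peak error on 8-bit HD frames. No inner metric that is additive over patches from a fixed finite alphabet has bounded loss for all squared metrics, whereas peak error as the inner metric loses at most a factor of four.

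**Index Terms.** Sandwiched compression, rate-distortion theory, distortion mismatch, Bayes risk, metric embedding, perceptual distortion.

## I. Introduction

Standard video codecs are engineered to minimize MSE, while their users care about other distortion measures. Sandwiched compression [1] bridges the gap by placing the codec between a trained pre-processor and a trained post-processor. For video these wrappers act on one frame at a time, and temporal redundancy is left to the codec. Having obtained large gains this way, Guleryuz *et al.* close with a design thesis: MSE may remain the right inner metric for future standards, because wrappers can convert it to whatever an application needs.

The available theory does not test this thesis. Proposition 1 of [1] lets the wrappers see the whole signal and perform an optimal vector quantization themselves. The codec only transports indices, and its metric plays no part.

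In this paper we study the opposite division of labor. The wrappers are arbitrary within a frame, and the codec is MSE-optimal across frames. The codec now decides what to transmit, and the pre-processor can only try to make useful information attractive to it.

A small example shows why this may be impossible. Take four frames $0,1,2,3$ on a cycle, with distortion $1$ between neighbors and $A\gg1$ between opposite frames. A *useful* bit selects between the clips $(0,1)$ and $(2,3)$, which differ by $2A$. A *decoy* bit selects between $(0,1,2,3)$ and $(1,2,3,0)$, which differ by only $4$. In Euclidean space, the squared diagonals of a quadrilateral sum to at most its squared sides. So after any frame-wise pre-processing, the decoy carries at least as much squared error as the useful bit. We show that decoys of this general kind account for the entire worst-case loss.

Earlier work treats neighboring questions. Companding theory [2] concerns smooth maps around a lattice quantizer at high rate, and Reznik [3] recently showed that no smooth compander for SSIM meets its optimality condition. Mismatch between two given distortion measures is studied in [4]–[6]. In particular, Niesen *et al.* [6] find the guarantee that a code for one measure gives under another on a given memoryless source. No and Weissman [7] reduce a given compression problem to a logarithmic-loss problem tailored to it. Closest to our results, Nguyen *et al.* [8] and Duchi *et al.* [9] show that two losses are universally equivalent for quantizer design exactly when their Bayes risks are affinely related. This corresponds to our zero-loss case. We find the size of the loss, against Shannon's limit and after optimizing the wrappers. Our converse draws on the duality behind Euclidean embeddings [10] and on the all-or-nothing behavior of nearly orthogonal signals (see, e.g., [11]).

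The results are as follows.

- For every distortion measure, we give exact formulas for the worst-case distortion factor at equal rate and the worst-case rate factor at equal distortion. For intermediate trade-offs we determine the excess distortion within a factor of two.
- For a squared metric, the distortion factor equals the squared Euclidean embedding distortion within a factor of two.
- For SSIM, LPIPS, DISTS and absolute error, the factor is exactly 2. With $K$ times the rate it is $1+\Theta(K^{-1/2})$.
- For squared peak error on 8-bit HD frames, it exceeds 32,500. For 16-bit MSE through an 8-bit codec, it is exactly 257.
- No patchwise inner metric improves on MSE by more than a constant factor.

Section II states the main theorem and Section III describes the wrappers. Sections IV and V treat particular outer and inner metrics, and Section VI concludes. Proofs are in the Supplementary Material.

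## II. Prelude: The Sandwich as a Comparison of Bayes Risks

Let $\mathcal X$ be a finite set of frames, such as all 8-bit images of one size. Let $\mathcal Y$ be a compact metric space of reconstructions. The distortion $d(x,y)\ge0$ is continuous in $y$, and $\min_y d(x,y)=0$ for each $x$. A *source* is a stationary $\mathcal X$-valued process $(X_t)$. Logarithms are in base two.

A *codec of rate $r$* is a sequence of block codes, the $n$th of which describes $n$ frames by one of at most $2^{nr+o(n)}$ indices. Let $D(r)$ be the infimum, over such codecs, of the upper limit of the expected distortion per frame. Concatenating block codes gives three standard facts for $r>0$: the infimum is attained, $D$ is convex, and no codec of rate $r$ has distortion with lower limit below $D(r)$.

A *pre-processor* is a map $f:\mathcal X\to\mathbb R^k$, with $k$ arbitrary. It produces bottleneck frames $B_t=f(X_t)$. Let $\Delta(r)$ be their distortion-rate function under $\|b-\hat b\|^2$. A codec of rate $r$ for $(B_t)$ is *ideal* if its squared error per frame tends to $\Delta(r)$. This is the performance that universal lossy codes are designed to attain [12]. A *post-processor* $g$ is a possibly randomized map that turns each decoded frame $\hat B_t$ into a point of $\mathcal Y$.

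For $K\ge1$, the *price* $P(K)$ is the infimum of the numbers $C\ge1$ with the following property:

> For every source and every $R>0$ there are wrappers $f,g$ such that every ideal codec of rate $KR$, placed between them, has asymptotic distortion at most $C\,D(R)$.

The wrappers may thus be trained for the source and the rate. An infimum or minimum over the empty set is $\infty$.

For a distribution $p$ on $\mathcal X$, define the *Bayes risk* and the *bottleneck variance*
$$L(p)=\min_y E_p\,d(X,y),\qquad V_f(p)=\min_b E_p\|f(X)-b\|^2 .$$
With $X,X'$ drawn independently from $p$,
$$V_f(p)=\tfrac12E\|f(X)-f(X')\|^2. \tag{1}$$

**Theorem 1** [Price of MSE]. *For every distortion measure $d$,*
$$P(1)=\Pi:=\min\{C\ge1:\ L\le V_f\le CL\text{ for some }f\}. \tag{2}$$
*Moreover, $P(K)=1$ if and only if*
$$K\ge\kappa:=\min\{K'\ge1:\ V_f-L\text{ and }K'L-V_f\text{ are concave for some }f\}. \tag{3}$$
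*Each limit, when finite, is attained by wrappers that depend only on $d$.*

*Proof.* The lower bounds are proved in Section VII-A, and the proof is completed in Section VII-B. ∎

Since $V_f$ is quadratic, $\kappa$ is the condition number of the Hessian of $L$ relative to the best constant Hessian. The values of the Bayes risk therefore govern the loss in decibels, and its curvature governs the loss in bits.

The lower bounds do not rest on an unlucky choice of codec. One ergodic source defeats all pre-processors and all ideal codecs at once. This remains true if the pre-processor sees any fixed window of frames and the post-processor reads the entire bitstream.

## III. The Optimal Wrappers

### A. Wrappers at Equal Rate

**Proposition 1.** *Suppose $L\le V_f\le CL$. Then $\Delta(R)\le C\,D(R)$ for every source and every $R>0$. Moreover, there is a post-processor with*
$$E\,d(x,g(b))\le\|f(x)-b\|^2\qquad\text{for all }x\text{ and }b.$$

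The second statement is a pointwise form of dominance between distortion measures [4]. It does not refer to a codec, so the same wrappers can be moved from one codec to another. Any codec whose MSE is within a factor $\gamma$ of ideal yields distortion at most $\gamma C\,D(R)$.

The bottleneck need not be enormous. The Johnson–Lindenstrauss lemma [13] preserves all squared distances among $|\mathcal X|$ points within a factor $1+\epsilon$ in dimension $O(\epsilon^{-2}\log|\mathcal X|)$. By (1), the factor $(1+\epsilon)\Pi$ is then attained with $O(\epsilon^{-2})$ real samples per 8-bit source sample.

### B. Wrappers with Extra Rate

A *splitting* is a joint law of a frame $X$ and a finite-valued observation $W$. For a function $F$ of distributions, write $F^0=F(p_X)$ and $F^1=E\,F(p_{X|W})$. Call $f$ *$(K,C)$-matched* if, for every splitting,
$$L^0-CL^1\ \le\ V_f^0-V_f^1\ \le\ K\,(CL^0-L^1). \tag{4}$$
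Let $C^*(K)$ be the least $C\ge1$ for which a matched $f$ exists.

**Theorem 2** [Trade-off]. *For every $K\ge1$,*
$$C^*(K)\le P(K)\le 2C^*(K)-1 .$$

Taking $W=X$ in (4) gives $L\le V_f\le KCL$. Hence $P(K)\ge\Pi/K$, so doubling the rate removes at most a factor of two from the equal-rate price.

## IV. The Price for Particular Distortion Measures

### A. Compressing under a General Metric

Suppose $\mathcal Y=\mathcal X$ and $d$ is symmetric and vanishes exactly on the diagonal. Let $e(d)$ be the least $C$ such that some $f$ satisfies
$$d(x,x')\le\|f(x)-f(x')\|^2\le C\,d(x,x')\qquad\text{for all }x,x'.$$
For a squared metric, $e(d)$ is the square of its Euclidean embedding distortion.

**Proposition 2.** $e(d)\le\Pi\le2e(d)$.

Every $N$-point metric has Euclidean distortion $O(\log N)$ [14], and expanders attain this order [10]. The largest price of a squared metric is thus $\Theta(\log^2|\mathcal X|)$.

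### B. Compressing under Perceptual Metrics

Call $d$ a *feature metric* if $\mathcal X\subseteq\mathcal Y$ and $d(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for a map $\Phi$ into a Hilbert space. LPIPS [15] and the shaded distortion of [1] have this form by definition. Absolute error has it because $|a-a'|=\|1_{[0,a]}-1_{[0,a']}\|^2_{L_2}$.

The loss $1-\mathrm{SSIM}$ [16] has it too. Each of the two factors of the standard SSIM index has the form
$$\frac{2\langle a,a'\rangle+c}{\|a\|^2+\|a'\|^2+c}=\int_0^\infty\langle\psi_s(a),\psi_s(a')\rangle\,ds,\qquad \psi_s(a)=e^{-s(\|a\|^2+c/2)}\big(\sqrt2\,a,\sqrt c\big),$$
where $a$ is a local mean or a weighted, centered patch. This is an inner product of unit vectors, and such kernels are closed under products and averages. Hence $1-\mathrm{SSIM}$ is half a squared Hilbert distance. (Related metric properties appear in [17].) The same argument covers DISTS [18].

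**Proposition 3.** *A feature metric has $\Pi\le2$ and*
$$P(K)\le1+\frac2{\sqrt{K+1}-1}.$$
*If $\mathcal Y=\mathcal X$ and $d\not\equiv0$, then also*
$$P(K)\ge1+\frac1{2\sqrt K-1},$$
*so that $\Pi=2$ and $\kappa=\infty$.*

The upper bound of 2 comes from the familiar posterior-sampling argument [19]. The lower bound shows that no other design of the wrappers avoids it.

### C. Compressing under Peak Error

**Proposition 4.** *Let $\mathcal X=\mathcal Y=\{0,\dots,m\}^{2h}$ and $d(x,y)=\|x-y\|_\infty^2$. Then*
$$\frac{m^2}2\Big(1-e^{-\pi^2h/(16m^2)}\Big)\le\Pi\le2\min(2h,m^2).$$

For $m=255$ and $2h=1920\times1080$, this gives $\Pi>32{,}500$, which is more than 45 dB.

### D. Compressing under Bregman Divergences

**Proposition 5.** *Let each pixel take values in a finite set with extremes $a<b$, and be reconstructed in $[a,b]$. Let $d$ be the sum over pixels of $\phi(x)-\phi(y)-\phi'(y)(x-y)$, where $\phi''$ is continuous and positive on $[a,b]$. Then $\kappa=\max\phi''/\min\phi''$.*

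For the Poisson loss $\phi(t)=t\ln t$ on $\{1,\dots,255\}$, the rate factor is 255.

## V. Choice of the Inner Metric

A *patchwise* inner metric is specified by a finite patch alphabet $\mathcal A$ with at least two elements and a distortion $\rho(a,\hat a)$ satisfying the assumptions made on $d$. We assume that distinct patches have no common zero-distortion reconstruction. A bottleneck frame consists of any fixed number of patches, chosen by the designer, and their distortions add.

Define ideal codecs and the price $P_\rho$ as before. Let $G_f(p)$ be the least expected inner distortion between $f(X)$, $X\sim p$, and a fixed reconstruction. Let $\mathcal G_\rho$ be the convex cone generated by the finitely many functions $G_\varphi$ with $\varphi:\mathcal X\to\mathcal A$.

**Proposition 6.**

*(a) $P_\rho(1)=\min\{C\ge1: L\le G\le CL\text{ for some }G\in\mathcal G_\rho\}$.*

*(b) There is a constant $\lambda_\rho$ such that $\Pi\le\lambda_\rho P_\rho(1)$ for all frame sets and all $d$.*

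*(c) If the inner metric is instead $\|b-\hat b\|_\infty^2$ on real bottleneck frames, the equal-rate price is at most 4 for every squared metric on $\mathcal X=\mathcal Y$.*

By (b) and Proposition 4, every patchwise metric has unbounded price over squared metrics. Part (a) also gives the price of bit depth.

**Proposition 7** [HDR through LDR]. *Let $m,s\ge1$ be integers. Let source pixels lie in $\{0,\dots,ms\}$ and bottleneck samples in $\{0,\dots,m\}$. Let both distortions be squared error, with real reconstructions in $[0,ms]$ and $[0,m]$. Then $P_\rho(1)=s$.*

For 16-bit video through an 8-bit codec, $s=257$, or 24.1 dB, even with unlimited bottleneck channels.

## VI. Discussion and Conclusion

The thesis of [1] holds within 3 dB for feature metrics, a class that includes the training distortions used there. For a general squared metric it holds to the extent that the metric is Euclidean. Where it fails, replacing MSE by another fixed patchwise metric gains at most a constant factor.

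These are worst-case statements, and the extremal sources are synthetic. Natural video may incur much smaller losses. We assume deterministic, time-invariant pre-processors and give no bound on network size. Two questions remain open: the exact value of $P(K)$ between the endpoints of Theorem 1, and the price for trained wrappers when the number of bottleneck samples is fixed.

## VII. Supplementary Material

### A. Limits of Frame-Wise Sandwiching (Suppl. to Sec. II)

We prove a statement that contains the lower bounds of Theorems 1 and 2 and Proposition 6(a).

**Theorem 3** [Stronger form of the lower bounds]. *Let $\mathcal G=\{V_f\}$ for the MSE inner metric, or $\mathcal G=\mathcal G_\rho$ for a patchwise one. Let $K,C\ge1$, and suppose no $G\in\mathcal G$ satisfies (4) in place of $V_f$.*

*Then for every $w\ge0$ there are a stationary ergodic hidden Markov source, $R>0$ and $\epsilon_0>0$ with the following property. For every pre-processor $B_t=f(X_{t-w},\dots,X_{t+w})$, every ideal codec of rate $0<r\le KR$, and every decoder of its bitstream, the lower limit of the distortion is at least $C\,D(R)+\epsilon_0$.*

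We begin with notation. A *risk* is a nonnegative concave function $F$ of distributions on $\mathcal X$ that vanishes at point masses. The function $L$ and all members of $\mathcal G$ are risks. Put $\|F\|=\sup F$ and $F(X|Z)=E\,F(p_{X|Z})$. By concavity, further conditioning cannot increase $F(X|Z)$.

If $q\ge\theta p$ coordinatewise with $0\le\theta\le1$, then $F(q)\ge\theta F(p)$. This has two consequences. With $u$ uniform,
$$\|F\|\le|\mathcal X|\,F(u). \tag{5}$$
If every positive entry of $p$ is at least $1/\Lambda$, then $q\ge(1-\Lambda\|q-p\|_1)p$, so
$$F(q)\ge F(p)-\Lambda\|F\|\,\|q-p\|_1. \tag{6}$$

The cone $\mathcal G$ is convex, closed and finite-dimensional. For MSE, (1) identifies it with the cone of squared Euclidean distance matrices, and we write $G_f=V_f$. In the patchwise case it is finitely generated. In both cases $G_f=0$ only for constant $f$.

A *test* is a joint law of finite-valued variables $(S,W,X)$. For a test write
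$$F^0=F(X|S),\qquad F^1=F(X|S,W),\qquad\nabla F=F^0-F^1\ge0.$$

The proof has three steps. Duality provides a useful test and a decoy test. Each is turned into a block for which partial descriptions do essentially no better than time sharing. An ideal codec must then spend its rate on the decoys.

**Lemma 1** [Decoys]. *Under the hypothesis of Theorem 3, there are two tests, indexed 1 and 2, and $\eta\in(0,1]$ such that*
$$\nabla G_2\ge\nabla G_1+\eta\|G\|\qquad\text{for all }G\in\mathcal G, \tag{7}$$
$$L_1^0+KL_2^1>C\,(L_1^1+KL_2^0). \tag{8}$$

*Proof.* Write each inequality in (4) as $v(G)\le0$, where $v$ is its left side minus its right side. Let $v_0(G)=G(u)-KC\,L(u)$, which comes from the right inequality with $W=X$ uniform. By (5), the sublevel sets of $v_0$ in $\mathcal G$ are compact. Hence a finite subfamily $v_0,\dots,v_h$ is already infeasible.

The set $\{z\in\mathbb R^{h+1}: z_j\ge v_j(G)\ \text{for all }j,\text{ for some }G\in\mathcal G\}$ is convex and omits the origin. It is closed by the same compactness. Strict separation gives weights $\alpha_j\ge0$, which we scale to sum to $1/2$, with $\sum_j\alpha_jv_j(G)>0$ on $\mathcal G$.

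In test 1, let $S$ select the splitting of each left inequality in the subfamily with probability $\alpha_j$, and a constant frame with the remaining probability. Build test 2 in the same way from the right inequalities. Then
$$\sum_j\alpha_jv_j(G)=\big[\nabla G_2-\nabla G_1\big]+\big[L_1^0-CL_1^1-K(CL_2^0-L_2^1)\big].$$
Taking $G=0$ gives (8). Scaling $G$ up shows that the first bracket is nonnegative.

Finally, move a small probability $\epsilon$ in test 2 from the constant frame to the splitting with $W=X$ uniform. This preserves the strict inequality (8) and adds $\epsilon G(u)$ to $\nabla G_2$. By (5), inequality (7) holds with $\eta=\epsilon/|\mathcal X|$. ∎

**Lemma 2** [All-or-nothing blocks]. *Fix a test and $\delta>0$. For all large $N$, and then all large $T$, there is a block $(M,X_1,\dots,X_T)$ with the following properties. The message $M$ is uniform on $N$ values, and the frames are independent given $M$.*

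*(a) For every risk $F$,*
$$\frac1T\sum_tF(p_{X_t})\le F^0+\delta\|F\|,\qquad \frac1T\sum_tF(X_t|M)\le F^1+\delta\|F\|.$$

*(b) Let $Z$ be any finite-valued variable, and put $i=I(M,X_1^T;Z)/\log N$. There is $a\in[0,1]$ with $a\le i+\delta$ such that, for every risk $F$,*
$$\frac1T\sum_tF(X_t|Z)\ge F^0-a\nabla F-\delta(1+i)\|F\|.$$

*Remark.* The same $a$ serves all risks. This is what ties the codec's objective to the user's.

*Proof.* Let $\nu$ be the law of $(S,W_1,\dots,W_N)$, where the $W_m$ are conditionally independent draws from $p_{W|S}$. Fix $\epsilon\in(0,\delta]$. For large $T$, choose points $(s_t,w_t(1),\dots,w_t(N))$, $t\le T$, in the support of $\nu$, with empirical law within $\epsilon$ of $\nu$ in $\ell_1$.

Given $M=m$, draw the frames independently, with $X_t$ having law
$$\mu_t(m)=p_{X|S=s_t,\,W=w_t(m)}.$$
An average over $t$ differs from the corresponding expectation under $\nu$ by at most $\epsilon$ times the bound on the integrand. This gives (a), using Jensen's inequality for its first part.

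For (b), fix $\theta\in(0,1)$. Call $m$ *heavy* for $z$ if $\Pr(M=m|Z=z)>\theta$. Let $J=M$ if $M$ is heavy for $Z$, and $J=*$ otherwise. Put $a=\Pr(J\ne*)$. Each $z$ has at most $1/\theta$ heavy messages, so
$$H(M|Z)\le1+\log(1/\theta)+(1-a)\log N.$$
Therefore
$$a\le i+\frac{\log(2/\theta)}{\log N}. \tag{9}$$

Consider three random distributions:

- $q_t$, the law of $X_t$ given $(Z,J)$;
- $\bar\mu_t=E[\mu_t(M)\mid Z,J]$;
- $p_t$, equal to $\mu_t(M)$ if $J\ne*$ and to $p_{X|S=s_t}$ otherwise.

The pair $(Z,J)$ is a function of $(Z,M)$. Convexity and Pinsker's inequality therefore give
$$E\|q_t-\bar\mu_t\|_1\le E\|p_{X_t|Z,M}-\mu_t(M)\|_1\le\sqrt{2I(X_t;Z|M)}.$$
Conditional independence gives $\sum_tI(X_t;Z|M)\le i\log N$. Hence
$$\frac1T\sum_tE\|q_t-\bar\mu_t\|_1\le\sqrt{\frac{2i\log N}T}\le(1+i)\sqrt{\frac{\log N}T}. \tag{10}$$

On $\{J\ne*\}$ we have $\bar\mu_t=p_t$. Now fix $z$ with $\lambda=\Pr(J=*|Z=z)>0$. The weights $\omega_m=\Pr(M=m|Z=z,J=*)$ are at most $\theta/\lambda$ and do not depend on $t$. Under $\nu$, given $S$, the vectors $\mu(m)=p_{X|S,W=W_m}$ are independent with mean $p_{X|S}$ and have Euclidean norm at most one. Thus
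$$E_\nu\Big\|\sum_m\omega_m\mu(m)-p_{X|S}\Big\|_1\le\Big(|\mathcal X|\sum_m\omega_m^2\Big)^{1/2}\le\sqrt{|\mathcal X|\theta/\lambda}.$$
Pass to the empirical law, multiply by $\lambda$, and average over $z$. This gives
$$\frac1T\sum_tE\|\bar\mu_t-p_t\|_1\le\sqrt{|\mathcal X|\theta}+2\epsilon. \tag{11}$$

Averaging over $t$ for each fixed value of $J$ gives $\frac1T\sum_tE\,F(p_t)\ge F^0-a\nabla F-\epsilon\|F\|$. Every $p_t$ is one of the finitely many conditional laws of the test, so (6) applies with a constant $\Lambda$ depending only on the test. Since $F(X_t|Z)\ge E\,F(q_t)$, inequalities (10) and (11) yield
$$\frac1T\sum_tF(X_t|Z)\ge F^0-a\nabla F-\|F\|\Big[\epsilon+\Lambda\Big((1+i)\sqrt{\tfrac{\log N}T}+\sqrt{|\mathcal X|\theta}+2\epsilon\Big)\Big].$$
Choose $\theta$ and $\epsilon$ small, then $N$ large in view of (9), and then $T$ large. ∎

*Proof of Theorem 3.* Take the tests of Lemma 1. By (8), there are positive integers with $k_2/k_1\ge K$ and
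$$k_1L_1^0+k_2L_2^1>C\,(k_1L_1^1+k_2L_2^0). \tag{12}$$
Put $k_0=k_1+k_2$. Apply Lemma 2 to both tests, with a small $\delta$ and common $N$ and $T$.

*The source.* A period consists of $k_1$ useful blocks from test 1 and $k_2$ decoy blocks from test 2. Surround each of their frames by $w$ copies of a fixed blank frame on either side, forming a *slot*. The period has length $Q=k_0T(2w+1)$. Concatenate periods, with all blocks independent, and shift by an independent uniform phase $\Theta$. The result is a stationary ergodic hidden Markov source. Set
$$R=\frac{k_2\log N}{KQ}\ge\frac{k_1\log N}{Q}.$$
Below, every distortion per frame is multiplied by $Q/T$.

A code of rate $R$ can have one codeword for each phase and each choice of the useful messages. Encoding to the best codeword does at least as well as using the true phase and messages. Blank frames cost nothing, so Lemma 2(a) gives
$$D(R)\le k_1L_1^1+k_2L_2^0+k_0\delta\|L\|. \tag{13}$$

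*What any codec conveys.* Fix a pre-processor of window radius $w$. Its outputs in a slot are functions $f_{-w}(x),\dots,f_w(x)$ of the central frame $x$ alone. Put $G=\sum_jG_{f_j}\in\mathcal G$.

Write the codec's rate as $r=\beta k_2(\log N)/Q$ with $0<\beta\le1$. Let $Z$ be its index for $n$ frames. These frames contain $n/Q+O(1)$ whole periods, and the remaining frames contribute $o(1)$ to all bounds.

Given the phase, the blocks are independent, so their mutual informations with $Z$ sum to at most $nr+o(n)$. Apply Lemma 2(b) to each block, conditionally on the phase. Let $a_1$ and $a_2$ be the averages of $a$ over the useful and the decoy blocks respectively, and over phases. Then
$$k_1a_1+k_2a_2\le\beta k_2+k_0\delta+o(1). \tag{14}$$
For every risk $F$, the sum of $F(X_t|Z,\Theta)$ over central frames, multiplied by $Q/(nT)$, is at least
$$k_1(F_1^0-a_1\nabla F_1)+k_2(F_2^0-a_2\nabla F_2)-2k_0\delta\|F\|-o(1). \tag{15}$$
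With $F=G$, this bounds the codec's inner distortion from below. With $F=L$, it bounds the final distortion of any decoder.

*What an ideal codec conveys.* A competing inner code of rate $r$ has one codeword for each phase and each choice of the messages in a fraction $\beta$ of the decoy blocks. As in (13),
$$\Delta(r)\le k_1G_1^0+k_2G_2^0-\beta k_2\nabla G_2+k_0\delta\|G\|.$$
An ideal codec does at least this well. Comparison with (15) gives
$$k_2(\beta-a_2)\nabla G_2\le k_1a_1\nabla G_1+3k_0\delta\|G\|+o(1).$$
Using (14) and $0\le\nabla G_2\le\|G\|$, we obtain
$$k_1a_1(\nabla G_2-\nabla G_1)\le4k_0\delta\|G\|+o(1).$$
If $G\ne0$, then (7) implies
$$k_1a_1\le4k_0\delta/\eta+o(1). \tag{16}$$
If $G=0$, the bottleneck depends only on the phase. Then $i=0$ for every block, so $a_1\le\delta$ and (16) holds again.

By (15), (16) and $a_2\le1$, the final distortion is at least
$$k_1L_1^0+k_2L_2^1-(4/\eta+2)\,k_0\delta\|L\|-o(1).$$
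The constants $\eta$ and $k_0$ were fixed before $\delta$. For small $\delta$, (12) and (13) show that this exceeds $C\,D(R)$ by a positive margin independent of the wrappers and the codec. ∎

### B. Construction of the Wrappers (Suppl. to Sec. III)

Write $F[Z]=\frac1n\sum_{t\le n}F(X_t|Z)$. If $Z$ takes at most $2^{nr+o(n)}$ values, the conditional means of the bottleneck given $Z$ form a codebook of rate $r$. Hence
$$V_f[Z]\ge\Delta(r)-o(1). \tag{17}$$
Let $Z^*$ be the index of an optimal rate-$R$ codec for $d$, so that $L[Z^*]\le D(R)+o(1)$.

Let $\mathcal S\subset\mathbb R^{\mathcal X}$ be the convex hull of the vectors $d(\cdot,y)$. It is compact, and each of its points is the expected distortion vector of a finitely supported random reconstruction.

*Proof of Proposition 1.* By (17), $\Delta(R)\le V_f[Z^*]+o(1)\le C\,D(R)+o(1)$. Next, fix $b$. For every $p$,
$$\min_{\sigma\in\mathcal S}\sum_xp(x)\big(\sigma(x)-\|f(x)-b\|^2\big)\le L(p)-V_f(p)\le0.$$
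By the minimax theorem, one $\sigma\in\mathcal S$ works for all $p$. It defines $g(b)$. ∎

This proof applies to any inner metric, with $G_f$ in place of $V_f$ and optimal reconstructions in place of conditional means.

*Proof of Theorem 2.* The minima defining $\Pi$, $\kappa$ and $C^*(K)$ are attained when finite, because $\mathcal G$ is closed and the constraints bound $\|V_f\|$. Theorem 3 gives $P(K)\ge C^*(K)$.

Now let $f$ be $(K,C)$-matched. We first find $g$ such that, for every $b$ and every distribution $q$,
$$E_q\,d(X,g(b))\le C\,L(q)+\|E_qf(X)-b\|^2. \tag{18}$$
Fix $b$ and put $\chi(\sigma,q)=\langle q,\sigma\rangle-CL(q)-\|E_qf(X)-b\|^2$. A finitely supported random $q$ is the posterior of a splitting, and $E\|E_qf(X)-b\|^2\ge V_f^0-V_f^1$. The left inequality in (4) therefore gives $\min_{\sigma\in\mathcal S}E\,\chi(\sigma,q)\le0$.

By the minimax theorem, every finite set of constraints $\chi(\sigma,q)\le0$ has a solution in $\mathcal S$. By compactness, all of them have a common solution. This proves (18).

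Let $Z$ be the index of an ideal codec of rate $KR$. Apply (18) with $b=\hat B_t$ and with $q$ the law of $X_t$ given $(Z,Z^*)$. By orthogonality of conditional means, the final distortion is at most
$$C\,L[Z,Z^*]+\Delta(KR)-V_f[Z,Z^*]+o(1). \tag{19}$$
Since $KR=\frac1KR+(1-\frac1K)(K+1)R$, convexity of $\Delta$ and (17) give
$$\Delta(KR)\le\tfrac1KV_f[Z^*]+\big(1-\tfrac1K\big)V_f[Z,Z^*]+o(1).$$
Apply the right inequality in (4) conditionally on each value of $Z^*$, with $W=Z$. We get
$$\Delta(KR)-V_f[Z,Z^*]\le\frac{V_f[Z^*]-V_f[Z,Z^*]}K+o(1)\le C\,L[Z^*]-L[Z,Z^*]+o(1).$$
Thus (19) is at most
$$C\,L[Z^*]+(C-1)L[Z,Z^*]+o(1)\le(2C-1)D(R)+o(1).\qquad∎$$

*Proof of Theorem 1.* Proposition 1 gives $P(1)\le\Pi$. Taking $W=X$ in (4) gives $C^*(1)\ge\Pi$, so Theorem 2 yields (2).

By Theorem 2, $P(K)=1$ exactly when $C^*(K)=1$. For $C=1$, condition (4) is Jensen's inequality for $V_f-L$ and for $KL-V_f$. This yields (3). Neither construction of the wrappers used the source or the rate. ∎

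### C. Evaluation of the Price (Suppl. to Secs. IV and V)

*Proof of Proposition 2.* Put mass $1-\epsilon$ on $x$ and mass $\epsilon$ on $x'$. For small $\epsilon$, we have $L=\epsilon\,d(x,x')$ and $V_f=\epsilon(1-\epsilon)\|f(x)-f(x')\|^2$. Letting $\epsilon\to0$ gives $e(d)\le\Pi$.

Conversely, let $f$ attain $e(d)$. By (1), $L\le E\,d(X,X')\le2V_f$. Also $V_f\le\min_yE\|f(X)-f(y)\|^2\le e(d)L$. So $\sqrt2f$ satisfies (2) with $C=2e(d)$. ∎

*Proof of Proposition 3.* The set $\Phi(\mathcal X)$ spans a finite-dimensional space, so multiples of $\Phi$ are admissible pre-processors. We have $V_\Phi\le L\le E\,d(X,X')=2V_\Phi$, and hence $\Pi\le2$.

Write $L(q)=V_\Phi(q)+\zeta(q)^2$, where $\zeta(q)$ is the distance from $E_q\Phi$ to $\Phi(\mathcal Y)$. Consider a splitting with prior $p$ and posterior $q$, and let $C>1$. Since $\zeta(p)\le\zeta(q)+\|E_q\Phi-E_p\Phi\|$,
$$\zeta(p)^2\le C\,E\zeta(q)^2+\frac C{C-1}\nabla V_\Phi.$$
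It follows that $L^0-CL^1\le v\nabla V_\Phi$ with $v=(2C-1)/(C-1)$. Also $CL^0-L^1\ge(C-1)L^0\ge(C-1)\nabla V_\Phi$.

Hence $\sqrt v\,\Phi$ is matched whenever $v\le K(C-1)$. This holds for $C-1=1/(\sqrt{K+1}-1)$, and Theorem 2 gives the upper bound.

For the lower bound, choose a pair of frames with the least positive distortion, and scale that distortion to 1. On distributions $(t,1-t)$ over this pair, $L=\min(t,1-t)$ and $V_f=v\,t(1-t)$ for some $v\ge0$. Suppose $f$ is matched with $1<C\le2$.

- Equally likely posteriors $\frac12\pm\frac{C-1}C$ in the left inequality of (4) give $v\ge C^2/(2(C-1))$.
- Posterior $\frac12$ with probability $2t$, and posterior $0$ otherwise, in the right inequality gives $v(\frac12-t)\le K(C-1)$.

Letting $t\to0$ yields $C\le2\sqrt K(C-1)$, which is the claimed bound. The bound is trivial for $C>2$. The case $C=1$ is excluded because matching persists as $C$ grows. ∎

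*Proof of Proposition 4.* The identity map gives $e(d)\le2h$, and a map to a regular simplex gives $e(d)\le m^2$. The lower bound follows the Fourier argument for metric cotype [20].

Parametrize the boundary of the square $\{0,\dots,m\}^2$ cyclically by $\mathbb Z_{4m}$. This embeds $\mathbb Z_{4m}^h$ in $\mathcal X$. Let $U$ be uniform on this torus and $j$ uniform on $\{1,\dots,h\}$. Let $\varepsilon$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Take $U,j,\varepsilon$ independent, and let $e_j$ be the $j$th unit vector. Then $d(U,U+\varepsilon)\le1$ and $d(U,U+2me_j)=m^2$.

Consider a character with frequency $\xi$ having $s$ odd coordinates. Its mean squared increment under $2me_j$ is $4s/h$. Under $\varepsilon$ it is
$$2\Big(1-\prod_l\cos^2\frac{\pi\xi_l}{4m}\Big)\ge2\Big(1-\cos^{2s}\frac\pi{4m}\Big)\ge\frac{2s}h\Big(1-\cos^{2h}\frac\pi{4m}\Big),$$
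where the last step uses concavity in $s$. By Parseval's identity, every $f$ satisfies
$$E\|f(U+\varepsilon)-f(U)\|^2\ge\frac12\Big(1-\cos^{2h}\frac\pi{4m}\Big)E\|f(U+2me_j)-f(U)\|^2.$$
Thus $e(d)\ge\frac{m^2}2\big(1-\cos^{2h}\frac\pi{4m}\big)$. Now use $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$ and Proposition 2. ∎

*Proof of Proposition 5.* The optimal reconstruction is the mean, so $L$ is the sum over pixels of $E\phi(X)-\phi(EX)$. Taylor's theorem gives, for every splitting,
$$\tfrac12\min\phi''\cdot\nabla V_{\rm id}\le\nabla L\le\tfrac12\max\phi''\cdot\nabla V_{\rm id}.$$
A multiple of the identity map therefore attains the stated ratio.

Conversely, take two frames that differ in one pixel only, with values $a$ and $b$. Along the segment joining their point masses, $-V_f''$ is constant, while $-L''$ runs through the values of $(b-a)^2\phi''$. The two concavity conditions in (3) force $K'\ge\max\phi''/\min\phi''$. ∎

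*Proof of Proposition 6.* (a) The lower bound follows from Theorem 3, taking $K=1$ and $W=X$ in (4). For the upper bound, let $G=\sum_jc_jG_{\varphi_j}$ with $c_j>0$ satisfy $L\le G\le CL$. Round the coefficients up to rationals, each by a factor of at most $1+\epsilon$. Repeating the patches $\varphi_j(x)$ in those proportions realizes a multiple of the rounded function as $G_f$. Scaling the inner metric does not change the ideal codecs, so Proposition 1 gives price at most $(1+\epsilon)C$.

(b) Let $c'=\max\rho$, and let $2c>0$ be the minimum of $\rho(a,\hat a)+\rho(a',\hat a)$ over $a\ne a'$ and all $\hat a$. Each $\hat a$ has distortion below $c$ for at most one patch. The Bayes risk of $\rho$ at a patch distribution $q$ therefore lies between $c(1-\max q)$ and $c'(1-\max q)$.

The variance of the one-hot encoding of the patch is $1-\sum_aq(a)^2$, which lies between $1-\max q$ and $2(1-\max q)$. So every $G\in\mathcal G_\rho$ satisfies $G\le V_f\le(2c'/c)G$ for some $f$. Take $\lambda_\rho=2c'/c$.

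(c) Use the Fréchet embedding $f(x)=\big(\sqrt{d(x,z)}\big)_{z\in\mathcal X}$, for which $\|f(x)-f(x')\|_\infty^2=d(x,x')$. Then $G_f\le L$. The triangle inequality gives $L\le E\,d(X,X')\le4G_f$. Apply Proposition 1 with the inner metric scaled by 4. ∎

*Proof of Proposition 7.* By (1) and Proposition 6(a), the price is the least $C$ for which there are maps $\varphi_j:\mathcal X\to\{0,\dots,m\}$ and weights $c_j\ge0$ with
$$\|x-x'\|^2\le\sum_jc_j\big(\varphi_j(x)-\varphi_j(x')\big)^2\le C\|x-x'\|^2\qquad\text{for all }x,x'.$$

Let one pixel run from $0$ to $ms$ while the others stay fixed. Each $\varphi_j$ is integer-valued with range at most $m$, so
$$\big(\varphi_j(ms)-\varphi_j(0)\big)^2\le m\sum_{t<ms}|\varphi_j(t+1)-\varphi_j(t)|\le m\sum_{t<ms}\big(\varphi_j(t+1)-\varphi_j(t)\big)^2.$$
Summing with weights $c_j$ gives $(ms)^2\le m\cdot ms\cdot C$, that is, $C\ge s$.

Conversely, map each pixel value $t$ to the $s$ samples $\lfloor(t+j)/s\rfloor$, $0\le j<s$. They lie in $\{0,\dots,m\}$, are nondecreasing in $t$, and sum to $t$. The squared distance between the images of $t$ and $t'$ therefore lies between $(t-t')^2/s$ and $(t-t')^2$. Taking all weights equal to $s$ gives $C=s$. ∎
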